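# Learning Edge-Level Spillovers without Additivity: A Sharp Threshold for Message-Passing Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks are widely used to model interference, but the available guarantee for recovering who affects whom assumes that neighbors' treatments act additively. We remove that assumption. We let the outcome and the propensity score be unknown Lipschitz message-passing mechanisms with mean aggregation, fixed depth and unrestricted width. Treatments may therefore interact at all orders and act over several hops. The target is the matrix of effects of each treatment on each outcome, conditional on all features and averaged over the other treatments.

We observe one network with $n$ units and degrees of order $d\to\infty$. Features are independent and $p$-dimensional, homophily acts through finitely many observed groups, and treatments are independent given the features. We prove that the matrix can be estimated with error negligible relative to the effect size $1/d$ **if and only if $n/d^{1+p/2}\to\infty$**. The threshold does not depend on depth, width or neighborhood overlap, and it also holds for contractive equilibrium models. A polynomial-time estimator attains it without sample splitting or assumed nuisance rates. The main tool is a universal exposure mapping: one explicit summary, of dimension independent of $n$ and $d$, that captures the fluctuations of every mechanism in the class to any fixed relative accuracy. Above the threshold our error bound decays logarithmically, which is unavoidable when $d$ exceeds a constant multiple of $\log n$.

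## 1 Introduction

When treatments spill over a network, an analyst often wants to know which connections carry the effect, and with what sign. Outcomes are recorded for units, while the question concerns pairs of units. A single network can answer it only if different units respond by a common rule. This paper asks how much must be known about that rule.

There are two obstacles. *First*, a unit with $d$ neighbors faces $2^d$ local treatment patterns. Once effects travel several hops, its outcome may depend on every treatment in the network. *Second*, the signal is small. If units respond to neighborhood averages, one neighbor has an effect of order $1/d$. All neighbors together move the outcome by about $d^{-1/2}$ under random assignment. A model that predicts outcomes to any fixed accuracy can therefore miss every spillover.

**Running example: campaign fatigue.** Let $X_j\in[0,1]$ be voter $j$'s tolerance for political advertising. Let $\bar X_i$ and $\bar T_i$ be the mean tolerance and the treated share among the $d$ friends of voter $i$. Suppose expected turnout is a constant minus $|\bar T_i-\bar X_i|$, so ads help until a circle of friends is saturated and then backfire. With uniform tolerances and fair-coin assignment, the central limit theorem shows that treating friend $j$ has expected effect
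$$d^{-1}\big\{2\Phi\big(2\sqrt d\,(\bar X_i-\tfrac12)\big)-1+o(1)\big\},$$
where $\Phi$ is the normal distribution function. The sign of this effect is asymptotically independent of $(X_i,X_j)$. A single kink thus keeps spillovers from becoming pairwise, however large the degree.

Earlier work takes two main approaches. One specifies an exposure mapping and studies average effects [2, 3, 4]. The other learns a neighborhood representation with a graph neural network [5, 6, 7], without guarantees for individual edges. Wu and Yuan [1] connect the two with an orthogonal estimator of the edge-level effect matrix. They assume additive one-hop interference. They also argue that additivity is what makes edge-level estimation feasible, because it avoids the exponential number of treatment patterns.

We show that additivity can be dispensed with, for Lipschitz message-passing mechanisms and under the sampling assumptions of Section 3. There are two contributions.

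*First*, we construct an exposure mapping that serves all such mechanisms at once (Theorem 1). It records coarse histograms of the neighborhoods of a unit and of a few randomly chosen units near it. Its dimension does not grow with the network or the degree, yet its approximation error is an arbitrarily small multiple of $d^{-1/2}$.

*Second*, we find the sample size at which edge-level effects become learnable (Theorems 2 and 3). When degrees are comparable to $d\to\infty$, it is $d^{1+p/2}$. This holds even if every outcome depends on every treatment, and it extends to contractive equilibria, whose depth is infinite (Corollary 5). Appendix A discusses further related work.

## 2 Problem setup

We observe one undirected graph without loops on $\{1,\dots,n\}$, with adjacency matrix $A$. Unit $i$ has an observed group label $z_i\in\{1,\dots,J\}$. The graph and labels are treated as fixed. Unit $i$ also has features $X_i\in[0,1]^p$ with $p\ge1$, a treatment $T_i\in\{0,1\}$, and an outcome $Y_i=Y_i(\mathbf T)$. Here $Y_i(\mathbf t)$ is the potential outcome under $\mathbf t\in\{0,1\}^n$.

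**Neighborhood notation.** Let $\mathcal N(i)$ be the set of neighbors of $i$, and put $d_i=|\mathcal N(i)|$, $d=\min_i d_i\ge1$ and $P_{ij}=A_{ij}/d_i$. The *token* of unit $i$ under assignment $\mathbf t$ is $\xi_i=(z_i,X_i,t_i)$. Tokens lie in $\Xi=\{1,\dots,J\}\times[0,1]^p\times\{0,1\}\subset\mathbb R^{p+2}$. Put
$$N=\max\{e,\ n/d^{1+p/2}\}.$$

**Target estimands.** Let $y_i(\mathbf t)=\mathbb E[Y_i(\mathbf t)\mid\mathbf X]$. For a function $F$ of $\mathbf t$, let $\Delta_jF(\mathbf t)$ be its value at $t_j=1$ minus its value at $t_j=0$. The effect matrix is
$$\Gamma_{ij}=\mathbb E[\Delta_jy_i(\mathbf T)\mid\mathbf X],\qquad 1\le i,j\le n.$$
Its diagonal contains the direct effects. Its other entries are the spillovers, including those between non-adjacent units. Under additive one-hop interference, $\Gamma$ is exactly the matrix estimated in [1]. In general, $n^{-1}\sum_{i\ne j}\Gamma_{ij}$ is the average indirect effect of Hu, Li and Wager [8], conditional on the features.

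We use the loss
$$\mathcal L(\hat\Gamma)=\frac dn\sum_{i,j}(\hat\Gamma_{ij}-\Gamma_{ij})^2 .$$
For the mechanisms defined below, $(d/n)\sum_{i\neq j}\Gamma_{ij}^2$ is bounded. The factor $d$ is therefore needed: without it, setting every spillover to zero would count as consistent.

## 3 A universal exposure mapping for message-passing interference

A *mechanism* starts from $s_i^0=\xi_i$ and computes
$$s_i^l=F_l\Big(s_i^{l-1},\ \sum_jP_{ij}M_l(s_i^{l-1},s_j^{l-1})\Big),\qquad l=1,\dots,L. \tag{1}$$
Its output is $h_i(\mathbf t)=s_i^L$, with the dependence on $\mathbf X$ suppressed. States and messages take values in arbitrary separable Hilbert spaces, so the width is unrestricted. For $\Lambda\ge1$, the class $\mathcal M(L,\Lambda)$ consists of all mechanisms in which each $F_l$ and $M_l$ is $\Lambda$-Lipschitz in each argument and $F_L$ takes values in $[-1,1]$.

The class contains the running example. It also contains softmax attention with bounded Lipschitz scores and values, since a message can carry both the numerator and the denominator. In particular, after rescaling, it contains the attention model of [1] with bounded temperature and a message-passing baseline. Attention may also depend on the treatments.

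**Assumption 1 (Network).** We have $d_i\le\kappa d$ for all $i$. For some $J\times J$ stochastic matrix $B$,
$$\frac1n\sum_i\Big(\sum_{z}\Big|\sum_jP_{ij}1\{z_j=z\}-B_{z_iz}\Big|\Big)^4\le\frac{\kappa}{d^2}.$$

With one group the second condition is empty, so every graph with comparable degrees is allowed. With several groups, it says that a unit's label determines the group composition of its neighborhood up to sampling error, as in a stochastic block model. Clustering and the sizes of multi-hop neighborhoods are unrestricted.

**Assumption 2 (Features).** The $X_i$ are independent, and the law of $X_i$ depends only on $z_i$. These laws are unknown and otherwise arbitrary.

**Assumption 3 (Network confounding and overlap).** Given $\mathbf X$, the treatments are independent of each other and of the potential outcomes. Their propensities satisfy $e_i=f_i(\mathbf 0)\in[\eta,1-\eta]$ for an unknown $f\in\mathcal M(L,\Lambda)$ and some $\eta\in(0,1/2]$.

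Thus $e_i$ may depend on all features within $L$ hops. Assumption 3 gives $y_i(\mathbf t)=\mathbb E[Y_i\mid\mathbf X,\mathbf T=\mathbf t]$, which identifies $\Gamma$.

**Assumption 4 (Message-passing interference).** We have $\operatorname{Cov}(\mathbf Y\mid\mathbf X,\mathbf T)\preceq\sigma^2I$ with $\sigma>0$. Moreover $y_i=h_i+\zeta_i$ for an unknown $h\in\mathcal M(L,\Lambda)$, where $(d/n)\sum_i\mathbb E\,\zeta_i(\mathbf T)^2\le\delta^2$.

The model is *well specified* when $\delta=0$. Throughout, $c$ and $C$ denote positive constants that depend only on $(p,J,L,\Lambda,\kappa,\eta,\sigma)$, and $C_\eta$ depends only on $\eta$.

**The exposure mapping.** Fix an integer resolution $m\ge2$. Cut $[0,1]^p$ into cubes of side $1/m$ and cross them with the group and the treatment. This gives a partition $\mathcal Q$ of $\Xi$ into $2Jm^p$ cells. The histogram of unit $v$ is
$$g_v(Q)=\sum_jP_{vj}1\{\xi_j\in Q\},\qquad Q\in\mathcal Q.$$
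Put $k=m^{2p+2}$ and let $E_i^0$ be empty. For $l\ge1$, draw $j_1,\dots,j_k$ independently and uniformly from $\mathcal N(i)$, and set
$$E_i^l=\big(z_i,\ g_i,\ E_i^{l-1},\ E_{j_1}^{l-1},\dots,E_{j_k}^{l-1}\big). \tag{2}$$
Every recursive call, for every unit, uses fresh draws that are independent of the data. The sampled units are held fixed when $\mathbf t$ varies.

The exposure of unit $i$ is $E_i=E_i^L$. It consists of $K=\sum_{l=0}^{L-1}(k+1)^l$ labeled histograms. Its dimension depends only on $(m,p,J,L)$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $m^{8(p+1)}\le d$. For every $h\in\mathcal M(L,\Lambda)$ there is a deterministic function $H$, common to all units, such that*
$$\frac1n\sum_i\mathbb E\big\{h_i(\mathbf T)-H(\xi_i,E_i)\big\}^2\le\frac{C}{m^2d},$$
*where tokens and exposures are evaluated at $\mathbf T$. Whenever two arguments have the same labels and own treatment,*
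$$|H(\xi,E)-H(\xi',E')|\le C\Big(|x-x'|+\max_v|g_v-g_v'|_1\Big).$$
*The same statement holds with $\mathbf T$ replaced by $\mathbf 0$.*

The law of large numbers gives squared error $C/d$ with no exposure at all. Theorem 1 describes the remainder, which is where all the spillovers lie.

The proof splits each message into its large-degree limit and a correction of size about $d^{-1/2}$. The average of the limits is captured by the histogram $g_i$. The average of the corrections is needed only to small *relative* accuracy, so a bounded number of sampled neighbors suffices. The difficulty is that a correction can depend very roughly on its sender's features. We show that this dependence averages out, although the corrections of different senders may be strongly dependent.

The histograms of other units cannot be omitted from (2). On a union of complete bipartite graphs $K_{d,d}$ with fair-coin assignment, the output $(P^2\mathbf T)_i$ has variance $1/(4d)$ and is independent of the tokens in $\mathcal N(i)$.

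## 4 Estimation of heterogeneous spillovers

### 4.1 Smoothing over exposures

For a resolution $m$, put
$$D=mK|\mathcal Q|,\qquad r=\frac1{D\sqrt d},\qquad b=\frac{D^2}{\sqrt d}.$$
Cut $[0,1]^p$ into $\lceil1/r\rceil^p$ equal cubes. A *block* is a group together with one of these cubes. A *stratum* is a block together with a value of the unit's own treatment.

Write the real coordinates of an exposure as $(g_\alpha)$. An index $a$ consists of a stratum $S$, a pattern of labels, and a vector $u\in\mathbb Z^{K|\mathcal Q|}$. Define
$$\phi_a(\xi,E)=1\{\xi\in S,\ E\text{ has the given labels}\}\prod_\alpha\big(1-|g_\alpha/r-u_\alpha|\big)_+ .$$
These weights sum to one.

Given inputs $W_i=(\xi_i,E_i)$ and responses $Y_i$, let
$$n_a=\sum_i\phi_a(W_i),\qquad \tilde\theta_a=\frac1{n_a}\sum_i\phi_a(W_i)Y_i .$$
Let $\bar Y_S$ be the mean response in stratum $S$, projected onto $[-1,1]$. Empty averages are zero. Let $\hat\theta_a$ be the projection of $\tilde\theta_a$ onto $[\bar Y_S-b,\bar Y_S+b]$. The smoother is $\hat H=\sum_a\hat\theta_a\phi_a$.

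### 4.2 Two-stage estimator

Both stages use all units. They sample their exposures independently.

*Stage 1.* Apply the smoother at resolution $m_1=D^8$, with responses $T_i$ and inputs evaluated at $\mathbf t=\mathbf 0$. Project the fitted values onto $[\eta,1-\eta]$ to obtain $\hat e_i$.

*Stage 2.* Apply the smoother at resolution $m$, with responses $Y_i$ and inputs evaluated at $\mathbf T$. Set $\hat h_i(\mathbf t)=\hat H(\xi_i(\mathbf t),E_i(\mathbf t))$ and
$$\hat\Gamma_{ij}=\mathbb E_{\hat e}\,\Delta_j\hat h_i .$$
Here $\mathbb E_{\hat e}$ averages over independent $t_l\sim\operatorname{Bernoulli}(\hat e_l)$, with the fit held fixed.

### 4.3 Theoretical analysis

**Theorem 2.** *Suppose Assumptions 1–4 hold. There is a constant $C_0$ such that, for every integer $m\ge2$ with $m^{C_0}\le\min\{d,\log N\}$,*
$$\mathbb E\,\mathcal L(\hat\Gamma)\le Cm^{-2}+C_\eta\delta^2 .$$
*In particular, if the model is well specified and $d,N\ge C$, the largest such $m$ gives*
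$$\mathbb E\,\mathcal L(\hat\Gamma)\le C\{(\log N)^{-c}+d^{-c}\}.$$

The first-stage rate is established within the proof. It enters the error at first order, which is why Stage 1 uses the finer resolution.

The procedure runs in polynomial time. Under the conditions of the theorem, each input has at most $N$ nonzero weights and $b\le1$. Replacing $\mathbb E_{\hat e}$ by an average over $n^3$ simulated assignments adds at most $16/n$ to the risk.

The loss controls edge-level conclusions directly. There are at least $nd$ ordered edges, and for every $\varepsilon>0$,
$$\frac1{nd}\,\#\big\{(i,j):|\hat\Gamma_{ij}-\Gamma_{ij}|\ge\varepsilon/d\big\}\le\varepsilon^{-2}\mathcal L(\hat\Gamma).$$
Suppose the risk tends to zero, and discard a vanishing fraction of the edges. On the rest, the estimator recovers the sign of every effect exceeding $\varepsilon/d$ in magnitude. It also correctly orders any two neighbors whose effects differ by more than $2\varepsilon/d$.

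## 5 The sharp threshold

**Theorem 3.** *Fix any network satisfying Assumption 1 with $d\ge C\log N$. Let the features be uniform, the propensities equal to $1/2$, and the errors independent $\mathrm N(0,\sigma^2)$. Then, even if these laws are known,*
$$\inf_{\hat\Gamma}\ \sup_{h\in\mathcal M(1,1)}\mathbb E\,\mathcal L(\hat\Gamma)\ge c(\log N)^{-5}.$$

**Corollary 4.** *Consider any sequence of networks satisfying Assumption 1 with fixed constants and $d\to\infty$. The minimax risk over well-specified models satisfying Assumptions 2–4 tends to zero if and only if*
$$n/d^{1+p/2}\to\infty .$$

To interpret the exponent, note that a Lipschitz mechanism can change its response to neighborhood fluctuations completely when the receiver's features move by $d^{-1/2}$. There are thus $d^{p/2}$ effectively different receiver types. Each needs more than $d$ observations to reveal a signal of size $d^{-1/2}$. By Theorem 1, everything else about a unit's surroundings costs a factor that depends on the desired accuracy but not on $d$.

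The threshold also applies when influence feeds back through the network. Call a model a *contractive equilibrium* if
$$y_i(\mathbf t)=F\Big(\xi_i,\ \sum_jP_{ij}M\big(\xi_i,\xi_j,y_j(\mathbf t)\big)\Big). \tag{3}$$
Here $F$ takes values in $[-1,1]$, $M$ is Hilbert-valued, and both are $\Lambda$-Lipschitz in each argument. The product of their Lipschitz constants in the last argument is at most a fixed $\lambda<1$. This is a nonparametric version of the linear-in-means model [9].

**Corollary 5.** *Corollary 4 remains true when the mean outcomes range over all contractive equilibria, under Assumptions 1–3 and $\operatorname{Cov}(\mathbf Y\mid\mathbf X,\mathbf T)\preceq\sigma^2I$.*

These results do not extend to the contrast between treating everyone and treating no one. Under fair-coin assignment, the mechanisms $\pm((P\mathbf t)_i-3/4)_+$ generate the same data except with probability $ne^{-d/8}$. Their contrasts are $\pm1/4$. Thus, when $\log n\ll d\ll n^{2/(p+2)}$, the edge-level matrix is learnable while that population-level number is not.

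## 6 Conclusion

Under Assumptions 1–4 with $\delta=0$ and growing degrees, edge-level spillovers can be learned from one network exactly when $n\gg d^{1+p/2}$. Interactions, width and any fixed depth leave this threshold unchanged. The price of the generality is slow convergence above the threshold.

The exponents of $\log N$ in Theorems 2 and 3 do not match, and the estimator's constants are not tuned for practice. Our guarantees hold on average over edges, and we do not construct confidence intervals for a prespecified edge. Continuous latent homophily, heavy-tailed degrees and conditionally dependent treatments are outside our assumptions.

## References

[1] Y. Wu and Y. Yuan. Estimating heterogeneous causal effect on networks via orthogonal learning. arXiv:2509.18484, 2025.

[2] P. Aronow and C. Samii. Estimating average causal effects under general interference, with application to a social network experiment. *Annals of Applied Statistics*, 2017.

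[3] L. Forastiere, E. Airoldi and F. Mealli. Identification and estimation of treatment and interference effects in observational studies on networks. *JASA*, 2021.

[4] M. Leung. Causal inference under approximate neighborhood interference. *Econometrica*, 2022.

[5] Y. Ma and V. Tresp. Causal inference under networked interference and intervention policy enhancement. *AISTATS*, 2021.

[6] A. Wu et al. Causal graph transformer for treatment effect estimation under unknown interference. *ICLR*, 2025.

[7] M. Leung and P. Loupos. Graph neural networks for causal inference under network confounding. arXiv:2211.07823.

[8] Y. Hu, S. Li and S. Wager. Average direct and indirect causal effects under interference. *Biometrika*, 2022.

[9] C. Manski. Identification of endogenous social effects: the reflection problem. *Review of Economic Studies*, 1993.

[10] S. Li and S. Wager. Random graph asymptotics for treatment effect estimation under network interference. *Annals of Statistics*, 2022.

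[11] X. Lu, H. Li and H. Liu. Estimation and inference of average treatment effects under heterogeneous additive treatment effect model. arXiv:2408.17205.

[12] M. Cortez-Rodriguez, M. Eichhorn and C. L. Yu. Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference*, 2023.

[13] V. Kandiros, C. Harshaw and F. Sävje. A design-based minimax theory for network experiments. arXiv:2608.04909.

[14] E. Auerbach, H. Guo and M. Tabord-Meehan. The local approach to causal inference under network interference. arXiv:2105.03810.

[15] H. Yu, Y. Li, L. Deng, Y. Wang, X. Lu and H. Liu. Design-based edge-level causal inference with machine learning assisted covariate adjustment. arXiv:2606.00965.

[16] N. Keriven, A. Bietti and S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*, 2020.

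[17] S. Maskey, R. Levie, Y. Lee and G. Kutyniok. Generalization analysis of message passing neural networks on large random graphs. *NeurIPS*, 2022.

[18] J. Böker, R. Levie, N. Huang, S. Villar and C. Morris. Fine-grained expressivity of graph neural networks. *NeurIPS*, 2023.

[19] M. Bachmayr, G. Dusson, C. Ortner and J. Thomas. Polynomial approximation of symmetric functions. arXiv:2109.14771.

[20] E. Levin and V. Chandrasekaran. Any-dimensional learning by sampling. arXiv:2607.07680.

[21] B. Tahmasebi and M. Weber. Dimension-free scaling laws for size generalization: an exponential separation. arXiv:2610.19279.

[22] W. Hamilton, R. Ying and J. Leskovec. Inductive representation learning on large graphs. *NeurIPS*, 2017.

[23] J. Chen, J. Zhu and L. Song. Stochastic training of graph convolutional networks with variance reduction. *ICML*, 2018.

[24] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

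## Appendix A. Related Work

The closest result is Theorem 2 of [1]. Its bound on $n^{-1}\|\hat\Gamma-\Gamma\|_F^2$ has a leading term of order at least $d_*/\sqrt n$, multiplied by the width of the fitted network. Here $d_*\ge d$ is the size of the largest adjustment neighborhood. On the scale of $\mathcal L$, that bound can vanish only if $n\gg d^2d_*^2\ge d^4$. The two models are not nested: [1] permits a general baseline and correlated treatments, given assumed nuisance rates.

Average effects have been studied under smooth anonymous interference [10], additive and low-order models [11, 12], and arbitrary neighborhood interference [13]. Auerbach, Guo and Tabord-Meehan [14] pool units whose rooted neighborhoods nearly match, an approach suited to sparse networks. Our smoother also pools similar units, and Theorem 1 identifies what must be matched when degrees grow. The edge-level analysis in [15] uses outcomes defined on edges, whereas ours are observed on nodes.

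Convergence of graph neural networks to a large-degree limit is well known [16, 17], and Lemma 6(c) is a result of that kind. Compactness at fixed accuracy is studied in [18]. Approximation and learning bounds for symmetric functions that are uniform in the input size appear in [19, 20, 21]. Theorem 1 concerns the finer scale of the fluctuations around the limit, over several hops of a fixed graph.

Sampling a bounded number of neighbors comes from GraphSAGE [22]. Sampling only a small correction is the control-variate idea of [23], and the associated variance bound is Maurey's argument. The lower bound follows Assouad's method. We use the Efron–Stein and bounded-differences inequalities in their standard forms [24].

## Appendix B. Technical Preliminaries and Notation

We write $|\cdot|$ for a Hilbert norm and $|\cdot|_1$ for the $\ell_1$ norm. For an array $V=(V_i)$ of random vectors, put $\|V\|_q=(n^{-1}\sum_i\mathbb E|V_i|^q)^{1/q}$.

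Since $d_iP^s_{ij}=d_jP^s_{ji}$, every power $P^s$ has column sums at most $\kappa$. Hence $\|P\|_{\rm op}\le\sqrt\kappa$. Moreover, if $v(i)$ is drawn from the $i$th row of $P^s$ independently of $V$, then
$$\|P^sV\|_q\le\|(V_{v(i)})_i\|_q\le\kappa^{1/q}\|V\|_q. \tag{4}$$
Each position in the exposure (2) is occupied by such a unit $v(i)$, with $0\le s<L$.

Suppose each token $\xi_j$ is moved by a distance $u_j$. Induction in (1) shows that the output of any mechanism changes by at most
$$|h_i-\tilde h_i|\le C\big((I+P)^Lu\big)_i. \tag{5}$$
The matrix $(I+P)^L$ has bounded row and column sums. Its off-diagonal entries are at most $C/d$.

**Limiting states.** Given token laws $\mu_1,\dots,\mu_J$, put $\nu_z=\sum_{z'}B_{zz'}\mu_{z'}$. For $\xi=(z,x,t)$, define $\bar s^0(\xi)=\xi$ and
$$\bar M_l(\xi,\xi')=M_l\big(\bar s^{l-1}(\xi),\bar s^{l-1}(\xi')\big),\qquad \bar a_l(\xi)=\int\bar M_l(\xi,\xi')\,\nu_z(d\xi'),$$
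$$\bar s^l(\xi)=F_l\big(\bar s^{l-1}(\xi),\bar a_l(\xi)\big).$$
By induction these functions are $C$-Lipschitz, because $\Xi$ is bounded and distinct groups are at distance at least one. Subtracting a constant from $M_l$ and absorbing it into $F_l$, we may assume $|\bar M_l|\le C$.

Represent the treatments as $T_j=1\{U_j\le e_j\}$ with independent uniform variables $U_j$. Write $O_j=(X_j,U_j)$.

**Lemma 6.** *Suppose Assumptions 1–3 hold, and evaluate the tokens either at $\mathbf 0$ or at $\mathbf T$. There are laws $\mu_z$ and tokens $\xi_j^*\sim\mu_{z_j}$, each a function of $O_j$ alone, with the following properties.*

*(a) The indicators $I_j=1\{\xi_j\ne\xi_j^*\}$ satisfy $\|(I_j)_j\|_4\le Cd^{-1/8}$.*

*(b) For every bounded Borel Hilbert-valued function $\varphi$,*
$$\Big\|\Big(\sum_jP_{ij}\varphi(\xi_i,\xi_j)-\int\varphi(\xi_i,\xi')\,\nu_{z_i}(d\xi')\Big)_i\Big\|_4\le\frac{C\sup|\varphi|}{\sqrt d}.$$

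*(c) Every mechanism in $\mathcal M(L,\Lambda)$ satisfies $\|(s_i^l-\bar s^l(\xi_i))_i\|_4\le C/\sqrt d$ for all $l\le L$.*

*(d) If one $O_j$ is replaced by an independent copy, the number of tokens that change has second moment at most $C$.*

*Proof.* At $\mathbf 0$, take $\xi_j^*=\xi_j$. Parts (a) and (d) are then immediate.

For (b), condition on $X_i$. Independent centered vectors with $|Z_j|\le a_j$ satisfy $\mathbb E|\sum_jZ_j|^4\le3(\sum_ja_j^2)^2$, and $\sum_jP_{ij}^2\le1/d$. This controls the deviation from $\sum_jP_{ij}\int\varphi(\xi_i,\cdot)\,d\mu_{z_j}$. Assumption 1 controls the difference between this mean and the integral against $\nu_{z_i}$.

For (c), apply (b) to $\bar M_l$ and use (4). The error at layer $l$ is at most $C$ times the error at layer $l-1$, plus $C/\sqrt d$.

Now apply (c) to the propensity mechanism $f$. It gives a function $\bar e$ such that $\bar e_j=\bar e(z_j,X_j)$ satisfies $\|e-\bar e\|_4\le C/\sqrt d$. At $\mathbf T$, take
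$$\xi_j^*=(z_j,X_j,1\{U_j\le\bar e_j\}).$$
Given $\mathbf X$, the $I_j$ are independent with means at most $|e_j-\bar e_j|$. This proves (a). Together with the fourth-moment inequality and (4), it also gives $\|(\sum_jP_{ij}I_j)_i\|_4\le C/\sqrt d$.

In (b) we may therefore replace each $\xi_j$ by $\xi_j^*$. The earlier argument then applies separately to the two possible values of $t_i$. Part (c) follows as before.

For (d), condition on the old and new features. Token $v\ne j$ changes only if $U_v$ lies between the old and new values of $e_v$. These events are independent. By (5), their probabilities sum to at most $C$. ∎

## Appendix C. Proof of the Exposure Representation (Theorem 1)

### C.1 Construction of $H$

An *abstract exposure* of depth $l$ has the form $E=(z,g,E_{(0)},\dots,E_{(k)})$ as in (2), with arbitrary labels and arbitrary probability vectors on $\mathcal Q$. For two exposures with the same labels, define recursively
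$$|E-E'|_w=|g-g'|_1+|E_{(0)}-E'_{(0)}|_w+\frac1k\sum_{q=1}^k|E_{(q)}-E'_{(q)}|_w.$$
This is a weighted sum of $\ell_1$ distances between histograms. The weights sum to at most $2^L$, and each is at least $1/K$.

Let $\bar E$ be obtained by replacing each histogram with label $z$ by $(\nu_z(Q))_{Q\in\mathcal Q}$. Put $\langle E\rangle=|E-\bar E|_w$. Applying Lemma 6(b) to the indicator of each cell, and then (4), gives
$$\|(\langle E_i^l\rangle)_i\|_4\le Cm^p/\sqrt d. \tag{6}$$

Choose a point $\xi_Q$ in each cell, and set $H^0(\xi,E)=\xi$. Given $H^{l-1}$, define the correction to a message by
$$\Psi(\xi,\xi';E,E')=M_l\big(H^{l-1}(\xi,E),H^{l-1}(\xi',E')\big)-\bar M_l(\xi,\xi').$$
Its average over the sender's token is
$$\bar\Psi(\xi;E,E')=\int\Psi(\xi,\xi';E,E')\,\mu_{z'}(d\xi'),$$
where $z'$ is the first label of $E'$. For $l=1$, both functions are zero. Set
$$\hat a_l(\xi,E)=\bar a_l(\xi)+\sum_Q\{g(Q)-\nu_z(Q)\}\bar M_l(\xi,\xi_Q)+\frac1k\sum_{q=1}^k\bar\Psi(\xi;E_{(0)},E_{(q)}),$$
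$$H^l(\xi,E)=F_l\big(H^{l-1}(\xi,E_{(0)}),\ \hat a_l(\xi,E)\big).$$

Induction on $l$ gives $H^l(\xi,\bar E)=\bar s^l(\xi)$. It also gives, when labels and own treatments agree,
$$|H^l(\xi,E)-H^l(\xi',E')|\le C\big(|x-x'|+|E-E'|_w\big). \tag{7}$$
For the middle term of $\hat a_l$, this uses $|\bar M_l|\le C$ and $\sum_Q|g(Q)-\nu_z(Q)|\le2$. Consequently $\Psi$ and $\bar\Psi$ are $C$-Lipschitz in their exposure arguments, and
$$|\Psi|+|\bar\Psi|\le C(\langle E\rangle+\langle E'\rangle). \tag{8}$$
Take $H=H^L$. Then (7) implies the Lipschitz claim of the theorem.

### C.2 Error recursion

Let $\rho_i^l=s_i^l-H^l(\xi_i,E_i^l)$, so that $\rho^0=0$. It suffices to prove
$$\|\rho^l\|_2\le C\|\rho^{l-1}\|_2+\frac{C}{m\sqrt d}. \tag{9}$$

In this subsection, $(E_v)_v$ denotes independently sampled exposures of depth $l-1$. Build $E_i^l$ from $E_{(0)}=E_i$ and freshly sampled $E_{(1)},\dots,E_{(k)}$. The true aggregate in (1) minus $\hat a_l(\xi_i,E_i^l)$ equals $R_i^0+R_i^1+R_i^2+R_i^3$, where
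$$\begin{aligned}
R_i^0&=\sum_jP_{ij}\Big\{M_l(s_i^{l-1},s_j^{l-1})-M_l\big(H^{l-1}(\xi_i,E_i),H^{l-1}(\xi_j,E_j)\big)\Big\},\\
R_i^1&=\sum_jP_{ij}\bar M_l(\xi_i,\xi_j)-\bar a_l(\xi_i)-\sum_Q\{g_i(Q)-\nu_{z_i}(Q)\}\bar M_l(\xi_i,\xi_Q),\\
R_i^2&=\sum_jP_{ij}\big\{\Psi(\xi_i,\xi_j;E_i,E_j)-\bar\Psi(\xi_i;E_i,E_j)\big\},\\
R_i^3&=\sum_jP_{ij}\bar\Psi(\xi_i;E_i,E_j)-\frac1k\sum_{q=1}^k\bar\Psi(\xi_i;E_i,E_{(q)}).
\end{aligned}$$

*Inherited error.* By (4), $\|R^0\|_2\le C\|\rho^{l-1}\|_2$.

*Coarsening.* Let $\varphi(\xi,\xi')=\bar M_l(\xi,\xi')-\bar M_l(\xi,\xi_Q)$ for $\xi'\in Q$. Then $|\varphi|\le C/m$, and $R^1$ is the array in Lemma 6(b). Hence $\|R^1\|_2\le C/(m\sqrt d)$.

*Sampling.* Condition on the tokens and on $E_i$. The two averages in $R_i^3$ have the same conditional mean. They consist of $d_i\ge k$ and $k$ independent terms, respectively. Bounding their variances by (4), (6) and (8) gives
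$$\|R^3\|_2\le\frac{Cm^p}{\sqrt{kd}}=\frac{C}{m\sqrt d}.$$

*Averaging out the senders.* For $j\in\mathcal N(i)$, put
$$V_{ij}=\Psi(\xi_i^*,\xi_j^*;E_i,E_j)-\bar\Psi(\xi_i^*;E_i,E_j).$$
By (8),
$$\Big|R_i^2-\sum_jP_{ij}V_{ij}\Big|\le C\sum_jP_{ij}(I_i+I_j)(\langle E_i\rangle+\langle E_j\rangle).$$
By Jensen's inequality, Cauchy–Schwarz, Lemma 6(a) and (6), the right side has $\|\cdot\|_2$ norm at most $Cm^pd^{-5/8}$.

Fix distinct $j,j'\in\mathcal N(i)$. Recompute all exposures with $O_j$ replaced by an independent copy, keeping the sampled units. Let $V'_{ij}$ and $V'_{ij'}$ use these new exposures but the *original* tokens $\xi_i^*,\xi_j^*,\xi_{j'}^*$.

In this pair of variables, the original $O_j$ appears only through the argument $\xi_j^*\sim\mu_{z_j}$ of $V'_{ij}$. Integrating it out and using the definition of $\bar\Psi$ gives
$$\mathbb E[V'_{ij}\cdot V'_{ij'}]=0,$$
where the dot is the inner product.

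Changing one token moves any histogram by at most $2/d$ in $\ell_1$. By Lemma 6(d), both $V_{ij}-V'_{ij}$ and $V_{ij'}-V'_{ij'}$ therefore have $L^2$ norm at most $C/d$. With $v_{ij}=(\mathbb E|V_{ij}|^2)^{1/2}$, we obtain
$$|\mathbb E[V_{ij}\cdot V_{ij'}]|\le\frac Cd\Big(v_{ij}+v_{ij'}+\frac1d\Big).$$
Summing over $j$ and $j'$, including the diagonal terms,
$$\mathbb E\Big|\sum_jP_{ij}V_{ij}\Big|^2\le\frac1d\sum_jP_{ij}v_{ij}^2+\frac Cd\sum_jP_{ij}v_{ij}+\frac C{d^2}.$$
By (4), (6) and (8), the average of this bound over $i$ is at most $Cm^{2p}d^{-3/2}$. Thus
$$\|R^2\|_2\le Cm^pd^{-5/8}\le\frac{C}{m\sqrt d},$$
where the last step uses $m^{8(p+1)}\le d$.

Since $F_l$ is Lipschitz, these four bounds prove (9). ∎

## Appendix D. Proof of the Estimation Bound (Theorem 2)

Let $D_1$ be the value of $D$ at resolution $m_1$. Since $m\ge2$, we have $D\le D_1\le m^C$. We can therefore choose $C_0$ so that the hypothesis of the theorem implies
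$$m_1^{8(p+1)}\le d,\qquad N=n/d^{1+p/2},\qquad e^{CD_1^2}N^{-1/2}\le m_1^{-2} \tag{10}$$
for the constants $C$ appearing below.

### D.1 Error of the smoother

Let $\mathcal A$ be the set of indices $a$ such that $\phi_a(\xi,E)>0$ at some point with $\langle E\rangle\le D^3/\sqrt d$. At such a point, every coordinate of $E$ is within $KD^3/\sqrt d$ of the corresponding coordinate of $\bar E$. Each block therefore contains at most $2J^K(5D^5)^D\le e^{CD^2}$ indices of $\mathcal A$. The number of blocks is at most $J(2D\sqrt d)^p$.

Let $C_H$ be the constant in (7). From (6), Markov's inequality and $D\ge m^{p+1}$,
$$\frac{D^4}n\,\mathbb E\sum_{a\notin\mathcal A}n_a\le\frac C{m^2},\qquad d\,\big\|(C_H\langle E\rangle-b/2)_+\big\|_2^2\le\frac C{m^2}. \tag{11}$$
The second bound uses $(x-b/2)_+^2\le4x^4/b^2$.

**Lemma 7.** *Fit the Stage 2 smoother. Let $W_i''=(\xi_i'',E_i'')$ be the inputs at any random assignment, and put $n_a''=\sum_i\phi_a(W_i'')$. Then*
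$$\begin{aligned}d\,\|\hat H(W'')-H(W'')\|_2^2\le{}&\frac C{m^2}+C_\eta\delta^2+\frac{e^{CD^2}}N+\frac{CD^4}{n}\,\mathbb E\sum_a|n_a''-n_a|\\&+Cd\,\big\|(C_H\langle E''\rangle-b/2)_+\big\|_2^2 .\end{aligned}$$
*The same holds for Stage 1 at its own resolution, with $H$ the approximant of $f$, $W''=W$ and $\delta=0$.*

*Proof.* Let $\theta_a$ be the value of $H$ at a fixed point where $\phi_a>0$; indices with no such point play no role. By (7) and the choice of $r$, we have $|H-\theta_a|\le C/(m\sqrt d)$ wherever $\phi_a>0$. Let $\theta_S\in[-1,1]$ be the value of $\bar s^L$ at a fixed point of stratum $S$. Define
$$\gamma_a=\min\{|\tilde\theta_a-\theta_a|,\,2b\},\qquad v_S=(|\bar Y_S-\theta_S|-b/2)_+\le2.$$
Projection onto an interval is a contraction. So for $w=(\xi,E)$ with $\xi\in S$ and $\phi_a(w)>0$,
$$|\hat\theta_a-H(w)|\le\gamma_a+v_S+(C_H\langle E\rangle-b/2)_++\frac C{m\sqrt d}.$$
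By Jensen's inequality, it remains to bound $\sum_an_a''\gamma_a^2$ and $\sum_Sn_S''v_S^2$. Here $n_S$ and $n_S''$ count the training and test inputs in $S$.

For the first sum,
$$\sum_an_a''\gamma_a^2\le\sum_{a\in\mathcal A}n_a(\tilde\theta_a-\theta_a)^2+4b^2\Big(\sum_{a\notin\mathcal A}n_a+\sum_a|n_a''-n_a|\Big).$$
Write $Y_i=H(W_i)+\rho_i+\zeta_i+\epsilon_i$, where $\rho_i=h_i(\mathbf T)-H(W_i)$. The weighted average of the errors $\epsilon_i$ in $\tilde\theta_a$ has conditional mean zero and variance at most $\sigma^2/n_a$. Apply Jensen's inequality to the other terms and use Theorem 1. This gives
$$\frac dn\,\mathbb E\sum_{a\in\mathcal A}n_a(\tilde\theta_a-\theta_a)^2\le\frac C{m^2}+4\delta^2+\frac{4\sigma^2d|\mathcal A|}n .$$
The last term is at most $e^{CD^2}/N$. Since $db^2=D^4$, the contribution of $a\notin\mathcal A$ is bounded by (11).

For the second sum, convexity gives, in each nonempty stratum,
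$$v_S\le\frac1{n_S}\sum_{i:\,\xi_i\in S}\Big\{\big(|h_i-\bar s^L(\xi_i)|-b/2\big)_++Cr+|\zeta_i|\Big\}+|\bar\epsilon_S|,$$
where $\bar\epsilon_S$ is the mean error. By Lemma 6(c),
$$\frac dn\,\mathbb E\sum_Sn_Sv_S^2\le\frac C{m^2}+4\delta^2+\frac{e^{CD^2}}N.$$

In Stage 1, $n_S''=n_S$, and the proof is complete. In Stage 2, let $n_S^+\ge n_S''$ be the number of units in the block of $S$. If $n_S^+\ge1$, Chebyshev's inequality gives
$$\Pr(n_S<\eta n_S^+/2\mid\mathbf X)\le\frac1{\eta^2n_S^+}.$$
Hence $\mathbb E\,n_S''v_S^2\le(2/\eta)\,\mathbb E\,n_Sv_S^2+4/\eta^2$. Summing over strata finishes the proof. ∎

Apply Lemma 7, (11) and Theorem 1 to Stage 1. Together with (10), they give
$$d\,\|\hat e-e\|_2^2\le Cm_1^{-2}=CD^{-16}. \tag{12}$$

### D.2 Prediction at a new assignment

Using fresh uniform variables $U_j'$, set
$$T_j'=1\{U_j'\le e_j\},\qquad T_j''=1\{U_j'\le\hat e_j\},\qquad u_j=|T_j''-T_j'|.$$
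Then $\mathbf T'$ is an independent copy of $\mathbf T$ given $\mathbf X$. Primes on exposures and counts refer to these two assignments.

Given the data and Stage 1, the $u_j$ are independent with means $|\hat e_j-e_j|$. By (4) and (12),
$$\|u\|_1\le\frac{C}{D^{8}\sqrt d},\qquad d\,\|Pu\|_2^2\le Cd\,\|\hat e-e\|_2^2+C\|u\|_1\le\frac C{m^2}. \tag{13}$$
The Stage 2 sampling is independent of $u$. So (4) gives $\|(|E_i''-E_i'|_w)_i\|_2\le C\|Pu\|_2$. With (11), this bounds the last term of Lemma 7 by $C/m^2$.

We next compare the counts, in two steps.

*From $\mathbf T''$ to $\mathbf T'$.* Changing one coordinate at a time shows that
$$\sum_a|\phi_a(\xi,E)-\phi_a(\xi,\tilde E)|\le\frac2r\sum_v|g_v-\tilde g_v|_1.$$
Also $|g_v''-g_v'|_1\le2(Pu)_v$. A change of own treatment contributes at most $2u_i$. Therefore
$$\frac1n\,\mathbb E\sum_a|n_a''-n_a'|\le\frac{CK}r\|u\|_1\le CD^{-6}.$$

*From $\mathbf T'$ to $\mathbf T$.* Indices outside $\mathcal A$ are covered by (11). For the others, condition on $\mathbf X$ and the sampled units.

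For a block $\beta$, let $w_\beta(v)$ count the appearances of unit $v$ in the exposures of the units in $\beta$. Let $a$ be an index in that block. Flipping $T_j$ changes $n_a$ by at most
$$1\{j\in\beta\}+\frac4r(P^\top w_\beta)_j .$$
Each unit appears in its own exposure, so $1\{j\in\beta\}\le w_\beta(j)$. The Efron–Stein inequality and $\|P\|_{\rm op}\le\sqrt\kappa$ now bound the conditional variance of $n_a$ by $C|w_\beta|^2/r^2$.

Put $w=\sum_\beta w_\beta$. For each position in the exposure, the number of units whose exposure has $v$ in that position is a sum of independent indicators with total mean at most $\kappa$. Hence $\mathbb E|w|^2\le CK^2n$. Since $\sum_\beta|w_\beta|^2\le|w|^2$, Cauchy–Schwarz over the blocks yields
$$\frac1n\,\mathbb E\sum_{a\in\mathcal A}|n_a'-n_a|\le\frac{e^{CD^2}}{nr}\sqrt{J(2D\sqrt d)^p}\,\sqrt{CK^2n}\le\frac{e^{CD^2}}{\sqrt N}.$$

Lemma 7 and (10) thus give
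$$d\,\|\hat H(W'')-H(W'')\|_2^2\le Cm^{-2}+C_\eta\delta^2.$$

It remains to control $\rho_i(\mathbf t)=h_i(\mathbf t)-H(W_i(\mathbf t))$ at $\mathbf T''$. Let $\mathbf T^{[i]}$ be $\mathbf T'$ with its $i$th coordinate replaced by $T_i''$. Summing over both values of that coordinate and using overlap gives
$$\mathbb E\rho_i(\mathbf T^{[i]})^2\le\eta^{-1}\,\mathbb E\rho_i(\mathbf T)^2.$$
The assignments $\mathbf T''$ and $\mathbf T^{[i]}$ agree at $i$, so the identity term in (5) does not contribute. By (4), (5) and (7),
$$\big\|\big(\rho_i(\mathbf T'')-\rho_i(\mathbf T^{[i]})\big)_i\big\|_2\le C\|Pu\|_2.$$
Combining these bounds with Theorem 1 and (13),
$$d\,\|\hat h(\mathbf T'')-h(\mathbf T'')\|_2^2\le Cm^{-2}+C_\eta\delta^2. \tag{14}$$

### D.3 From prediction to effects

For $q\in[\eta,1-\eta]^n$, write $\Gamma(F,q)_{ij}=\mathbb E_q\Delta_jF_i$. Under $\mathbb E_q$, the variables $t_j-q_j$ are orthogonal. For any function $G$ of $\mathbf t$, we also have $\mathbb E_q[G\,(t_j-q_j)]=q_j(1-q_j)\mathbb E_q\Delta_jG$. Bessel's inequality gives
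$$\eta(1-\eta)\sum_j(\mathbb E_q\Delta_jG)^2\le\mathbb E_qG^2. \tag{15}$$

Decompose
$$\hat\Gamma-\Gamma=\Gamma(\hat h-h,\hat e)-\Gamma(\zeta,e)+\{\Gamma(h,\hat e)-\Gamma(h,e)\}.$$
By (14), (15) and Assumption 4, the first two terms contribute at most $Cm^{-2}+C_\eta\delta^2$ to the risk.

For the third term, put $q_s=e+s(\hat e-e)$ and $G_i=\sum_l(\hat e_l-e_l)\Delta_lh_i$. Differentiation gives
$$\frac{\partial}{\partial s}\Gamma(h,q_s)_{ij}=\mathbb E_{q_s}\Delta_jG_i.$$
By (5), $|G_i|\le C\sum_l[(I+P)^L]_{il}\,|\hat e_l-e_l|$. Apply (15) to $G_i$ and integrate over $s\in[0,1]$. The third term contributes at most $Cd\,\|\hat e-e\|_2^2$, which is at most $Cm^{-2}$ by (12). ∎

## Appendix E. Proof of the Lower Bound (Theorem 3)

### E.1 A dispersed neighborhood statistic

Let $G=\lceil C_1\log N\rceil\le d$, with $C_1$ chosen below. Split $[0,1]$ into $G$ equal intervals. Let $\varphi_\alpha(x)$ be the distance from the first coordinate of $x$ to the complement in $\mathbb R$ of interval $\alpha$. The map $\varphi=(\varphi_\alpha)_{\alpha\le G}$ is 1-Lipschitz, and $|\varphi|_1\le1/(2G)$. Put
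$$S_i=\sum_jP_{ij}\varphi(X_j),\qquad\varsigma=G^{-3/2}d^{-1/2}.$$

Let $Z$ be the difference between $S_{i\alpha}$ and an independent copy. Since $\operatorname{Var}\varphi_\alpha(X_j)\ge1/(48G^3)$, we have $\mathbb EZ^2\ge c\varsigma^2$. The independent summands of $Z$ are bounded by $1/(Gd)\le\varsigma$. Hence $\mathbb EZ^4\le C(\mathbb EZ^2)^2$, and Hölder's inequality gives $\mathbb E|Z|\ge c\varsigma$.

It follows that $\mathbb E|S_i-y|_1\ge2c_1G\varsigma$ for all $y\in\mathbb R^G$, where $c_1$ depends only on $\kappa$. Changing one $X_j$ changes $|S_i-y|_1$ by at most $P_{ij}/G$. The bounded-differences inequality gives
$$\Pr(|S_i-y|_1\le c_1G\varsigma)\le e^{-2c_1^2G}\le1/N,$$
once we take $C_1=1/(2c_1^2)$.

Let $\gamma=c_2\varsigma$ with $c_2\le\min\{c_1,1\}$. Since $X_i$ is independent of $S_i$, the vector $V_i=(X_i,S_i)$ lies in any given axis-parallel cube of side $\gamma$ with probability at most $\gamma^p/N$.

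### E.2 Many units lie in uncrowded cubes

Tile $\mathbb R^{p+G}$ by cubes of side $\gamma$. Call unit $i$ *interior* if $V_i$ is at distance at least $\gamma/(4(p+G))$ from the boundary of its cube. Under a uniform shift of the tiling, each unit is interior with probability at least $1/2$. Fix a shift for which the expected number of interior units is at least $n/2$.

Let $n_a$ count the units in cube $a$. Its $i$th summand depends only on the features in $\mathcal N(i)\cup\{i\}$. Any nonempty set of units is contained in at most $\kappa d+1$ of these neighborhoods. Applying Cauchy–Schwarz to each component of the Hoeffding decomposition gives $\operatorname{Var}n_a\le(\kappa d+1)\mathbb En_a$. Therefore
$$\sum_a\mathbb En_a^2\le n\big(n\gamma^p/N+\kappa d+1\big)\le(\kappa+2)nd.$$

The expected number of units in cubes with $n_a>\gamma^{-2}$ is at most $\gamma^2\sum_a\mathbb En_a^2$. This is at most $n/4$ when $c_2$ is small. So, in expectation, at least $n/4$ units are interior to cubes with $n_a\le\gamma^{-2}$.

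### E.3 The hard family

Give the cubes independent uniform signs $\omega_a$. For $v$ in cube $a$, let $\psi_\omega(v)$ be $\omega_a$ times the distance from $v$ to the boundary of that cube. Then $\psi_\omega$ is 1-Lipschitz and $|\psi_\omega|\le\gamma/2$. Define
$$h_i(\mathbf t)=\tfrac12\,\psi_\omega(V_i)\sin\big(\sqrt d\,\{2(P\mathbf t)_i-1\}\big).$$
Since $\gamma\sqrt d\le1$, this mechanism belongs to $\mathcal M(1,1)$, with message $(\varphi(X_j),t_j)$.

Put $\alpha_i=\sqrt d/d_i$. For $j\in\mathcal N(i)$,
$$\Gamma_{ij}=\psi_\omega(V_i)\sin\alpha_i\,\cos^{d_i-1}\alpha_i .$$
Here $\sin\alpha_i\ge\alpha_i/2$ and $\cos^{d_i-1}\alpha_i\ge1-d_i\alpha_i^2/2\ge1/2$. Suppose $i$ is interior to cube $a$. Then these entries equal $\omega_a$ times a known vector, and
$$d\sum_{j\in\mathcal N(i)}\Gamma_{ij}^2\ge cd\gamma^2/G^2\ge cG^{-5}.$$

Given $(\mathbf X,\mathbf T)$, the likelihood factorizes over cubes. If $n_a\le\gamma^{-2}$, the two values of $\omega_a$ give Gaussian mean vectors at distance at most $1/2$. The expected posterior variance of $\omega_a$ is then at least $c$.

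Summing over the units counted in Section E.2 bounds the Bayes risk below by $cG^{-5}\ge c(\log N)^{-5}$. The minimax risk is at least the Bayes risk. ∎

## Appendix F. Proofs of the Corollaries

**Corollary 4.** If $N\to\infty$, apply Theorem 2. Otherwise $N$ is bounded along a subsequence. Since $d\to\infty$, Theorem 3 eventually applies along that subsequence. Its mechanisms belong to $\mathcal M(L,\Lambda)$ after padding with identity layers, so the minimax risk does not tend to zero. ∎

**Corollary 5.** The mechanisms in Theorem 3 satisfy (3) with no feedback, which proves necessity.

For sufficiency, take the laws $\nu_z$ from Lemma 6 at $\mathbf T$. By contraction, the equation
$$\bar y(\xi)=F\Big(\xi,\int M\big(\xi,\xi',\bar y(\xi')\big)\,\nu_z(d\xi')\Big)$$
has a unique solution with values in $[-1,1]$. This solution is $C$-Lipschitz on $\Xi$, and so has a $C$-Lipschitz extension to $\mathbb R^{p+2}$.

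Start from $y_i^{(0)}=\bar y(\xi_i)$, and obtain $y^{(l)}$ by iterating the right side of (3) $l$ times. Lemma 6(b) gives $\|y^{(1)}-y^{(0)}\|_2\le C/\sqrt d$ at $\mathbf T$. Contraction gives the entrywise bound
$$|y^{(l+1)}-y^{(l)}|\le\lambda^lP^l|y^{(1)}-y^{(0)}|.$$
The constant in (4) does not depend on the power of $P$. Hence
$$\sqrt d\,\|y-y^{(l)}\|_2\le\frac{C\lambda^l}{1-\lambda},$$
with $C$ independent of $l$.

By carrying the token in the state, we can write $y^{(l)}$ as a mechanism in $\mathcal M(l+1,C)$. For fixed $l$, apply Theorem 2 with depth $\max\{L,l+1\}$ and $\delta=C\lambda^l/(1-\lambda)$. The coefficient $C_\eta$ does not depend on the depth. As $d,N\to\infty$, the worst-case risk therefore has limit superior at most $C\lambda^{2l}/(1-\lambda)^2$. Letting $l\to\infty$ sufficiently slowly proves the claim. ∎
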